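# Finite-Sample Coverage from Influence Functions: The Optimal Order and a Sharp Divergence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted jackknife+, JAW, has finite-sample coverage under covariate shift but retrains the model $n$ times. Its approximation JAWA replaces retraining by $K$ influence functions and has only an asymptotic guarantee. We determine what $K$ influence functions can guarantee for a class of convex learners that includes ridge-penalized logistic, softmax and log-cosh regression. We show that the fitted parameters extend holomorphically to a complex domain that does not depend on the sample size, the dimension or the data distribution. This yields **JAWA-R**, a **R**esummed JAWA. It has finite-sample coverage $1-2\alpha$ at every order and approaches JAW geometrically on every data set, without retraining, held-out data or added noise. Its rate is optimal among all audits based on influence functions. For log-cosh regression with penalty $\lambda\le 1/2$, coming within $\varepsilon$ of JAW takes $\Theta(e^{1/\lambda}\log(1/\varepsilon))$ orders. The Taylor series used by JAWA behaves differently. It converges on every data set if $1/\lambda$ is below an explicit constant, about $1.204$ for log-cosh loss and $2.474$ for logistic loss, and can diverge above it. The log-cosh constant also marks a phase transition for high-dimensional Gaussian designs.

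## 1 Introduction

**Auditing without retraining.** An auditor is given a fitted model and must quantify the uncertainty of its predictions on a shifted population. Prinster, Liu and Saria (2022) proposed two methods for this task. JAW has a finite-sample guarantee but needs every leave-one-out model. JAWA needs only derivatives at the fitted parameters, but its guarantee holds only in a limit. We ask whether one method can have both properties, and how many derivatives it needs.

**Coverage.** The training points $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d. from $P_X\times P_{Y|X}$. The test point is drawn independently from $\tilde P_X\times P_{Y|X}$, and $w=d\tilde P_X/dP_X$ is known. For $\alpha\in(0,1/2)$ we seek an interval satisfying
$$\mathbb P\{Y_{n+1}\in\widehat C(X_{n+1})\}\ge 1-2\alpha \tag{1}$$
for every $n$ and every such pair of distributions.

**The learner.** The predictor is $\mu_{\hat\theta}$, where $\hat\theta=\hat\theta(1,\dots,1)$ and $\hat\theta(\omega)\in\mathbb R^d$ minimizes
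$$L_\omega(\theta)=\frac\lambda2\|\theta\|^2+\Omega(\theta)+\sum_{j=1}^n\omega_j\,\ell(\theta;Z_j). \tag{2}$$
Here $\lambda>0$, and $\Omega$ is an optional further penalty that does not depend on the data. The losses are summed, and $\lambda$ need not grow with $n$. A point can therefore move its own prediction by a constant however large the sample is, as happens in high-dimensional regression. In this regime the error of a fixed-order influence approximation need not vanish as $n\to\infty$.

**Table 1:** Properties of the three methods for the learners in Theorem 4.

| Method | Avoids retraining | Finite-sample coverage | Tends to JAW on every data set |
|---|---|---|---|
| JAW | no | yes | — |
| JAWA | yes | after padding, if $\lambda>\lambda_*$ | if $\lambda>\lambda_*$; series can diverge if $\lambda<\lambda_*$ |
| JAWA-R | yes | yes | for every $\lambda$ |

**We make four contributions.**

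1. We prove that the inverse gradient map of (2) is holomorphic on a tube whose width is independent of $n$ and $d$ (Theorem 1).
2. We construct JAWA-R. It satisfies (1) at every order and lies within an explicit, geometrically decreasing distance of JAW (Theorem 2).
3. We prove that no audit based on influence functions has a better geometric rate (Theorem 3).
4. We find the exact threshold at which JAWA's series starts to diverge, in the worst case and for Gaussian designs (Theorems 4 and 5).

## 2 Background and related work

### 2.1 The weighted jackknife+

Let $p_i=w(X_i)/\sum_{j=1}^{n+1}w(X_j)$, and let $Q_\beta$ denote the level-$\beta$ quantile. Given parameters $\theta_1,\dots,\theta_n$ and paddings $\pi_1,\dots,\pi_n\ge0$, set
$$V_i^\pm=\mu_{\theta_i}(X_{n+1})\pm\big(|Y_i-\mu_{\theta_i}(X_i)|+\pi_i\big)$$
and form the interval
$$\Big[Q_\alpha\Big(\sum_{i\le n}p_i\delta_{V_i^-}+p_{n+1}\delta_{-\infty}\Big),\ Q_{1-\alpha}\Big(\sum_{i\le n}p_i\delta_{V_i^+}+p_{n+1}\delta_{\infty}\Big)\Big]. \tag{3}$$
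JAW uses no padding and takes $\theta_i=\hat\theta_{-i}$, the minimizer of the objective $L_{-i}$ that omits point $i$. It satisfies (1) (Prinster et al., 2022, Theorem 1). That result combines the jackknife+ of Barber et al. (2021) with the weights of Tibshirani et al. (2019).

### 2.2 Higher-order influence functions

Let $\theta_i(t)$ be the minimizer of (2) when $\omega_i=t$ and all other weights equal one. Up to sign, its derivatives at $t=1$ are the leave-one-out influence functions. JAWA-$K$ is (3) with no padding and with parameters
$$\hat\theta_{-i}^{\,\mathrm{IF}\text{-}K}=\sum_{k=0}^K\frac{(-1)^k}{k!}\theta_i^{(k)}(1). \tag{4}$$
Such expansions were used for cross-validation by Debruyne et al. (2008), analyzed by Giordano et al. (2019), and applied to the jackknife+ by Alaa and van der Schaar (2020).

Prinster et al. (2022, Theorem 2) argue that JAWA tends to JAW as $K\to\infty$ by taking this limit in a bound of Giordano et al. The constant in that bound depends on $K$, so the step needs a separate convergence result. Theorem 4 supplies one and shows where convergence fails.

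### 2.3 Other ways to avoid retraining

Stability methods widen an interval by a bound on the whole effect of one point (Ndiaye, 2022; Lee and Zhang, 2025). This corresponds to order zero below. Razafindrakoto et al. (2026) give computable approximations of the full conformal set for kernel methods.

A single Newton step is accurate under regularity or random-design conditions (Wilson et al., 2020; Rahnama Rad and Maleki, 2020). Cong and Liu (2026) obtain asymptotic jackknife+ coverage from such approximations in high dimensions. Self-concordance gives dimension-free control of Newton steps close to the minimizer (Bach, 2010).

The tournament correction of Bhattacharyya et al. (2026) has finite-sample coverage but fits a model with each point deleted. Cho and Awan (2026) train once, using differentially private training. We keep the given deterministic fit and obtain any desired accuracy, with no assumption on the design beyond bounded features.

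### 2.4 Tools from complex analysis

Theorem 1 is closely related to the theory of resolvents of holomorphic semigroup generators (Reich and Shoikhet, 2005); we give a direct proof. Resummation by a change of variable is classical and underlies the interpolation method of Barvinok (2016). Trefethen (2020) discusses the exponential cost of continuation along a strip. Our coefficients come from classical $L^1$ trigonometric approximation (Achieser, 1956). The lower bound uses the typically real functions of Rogosinski (1932). The threshold in Theorem 4 is an analogue of the Laplace limit for Kepler's equation.

## 3 Proposed approach and theoretical results

All proofs are in Appendix A.

### 3.1 Dimension-free analyticity of the fit

Let $\mathcal T_r=\{\theta\in\mathbb C^d:\|\operatorname{Im}\theta\|<r\}$.

**Definition.** A real function on $\mathbb R^d$ is *$r$-admissible* if its gradient extends to a holomorphic map $G:\mathcal T_r\to\mathbb C^d$ that is bounded on $\mathcal T_a$ for each $a<r$ and satisfies
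$$\langle\operatorname{Im}G(\theta),\operatorname{Im}\theta\rangle\ge0. \tag{5}$$

Letting $\operatorname{Im}\theta\to0$ shows that admissible functions are convex. Linear functions are admissible. Nonnegative combinations of $r$-admissible functions are admissible *with the same $r$*, which is why $n$ will not enter our bounds.

**Proposition 1.** *If $\nu$ is a finite positive measure whose support has diameter at most $D$, then $\theta\mapsto\log\int e^{\langle\theta,v\rangle}d\nu(v)$ is $(\pi/D)$-admissible.*

This covers the negative log-likelihood of every conditional exponential family with bounded sufficient statistics, including softmax regression and conditional random fields. For $\|x\|\le1$, our two running examples are:

- the **log-cosh loss** $\log\cosh(\langle x,\theta\rangle-y)$, with $r=\pi/2$;
- the **logistic loss** $\log(1+e^{-y\langle x,\theta\rangle})$, where $y=\pm1$, with $r=\pi$.

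**Theorem 1.** *Suppose $F-\frac\lambda2\|\cdot\|^2$ is $r$-admissible. For each $b\in\mathcal T_{\lambda r}$, the equation $\nabla F(\theta)=b$ has exactly one solution in $\mathcal T_r$. The solution is holomorphic in $b$ and satisfies $\|\operatorname{Im}\theta\|\le\|\operatorname{Im}b\|/\lambda$.*

### 3.2 JAWA-R: Resummed influence functions

Let $F$ be as in Theorem 1. We want to locate its minimizer using only derivatives at $\hat\theta$. Put $g=-\nabla F(\hat\theta)$. If $g=0$, we return $\hat\theta$ with error zero. Otherwise define $\Theta(s)$ by
$$\nabla F(\Theta(s))=(s-1)g. \tag{6}$$
Then $\Theta(0)=\hat\theta$, and $\Theta(1)$ minimizes $F$. Set
$$\rho=\tanh\frac{\pi\|g\|}{4\lambda r},\qquad \Theta\Big(\frac{\operatorname{artanh}z}{\operatorname{artanh}\rho}\Big)=\hat\theta+\sum_{k\ge1}c_kz^k.$$
Differentiating (6) gives $c_1,\dots,c_K$ from the derivatives of $F$ at $\hat\theta$ up to order $K+1$. Our estimate and its error radius are
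$$\tilde\theta=\hat\theta+\sum_{k=1}^K\frac{\rho^k-\rho^{2K+2-k}}{1-\rho^{2K+2}}\,c_k,\qquad \varepsilon=\frac{4r}{\pi}\operatorname{artanh}(\rho^{K+1}). \tag{7}$$

For $F=L_{-i}$ we have $g=\nabla\ell(\hat\theta;Z_i)$. Write $\tilde\theta_i,\varepsilon_i$ for the resulting values. Assume $\theta\mapsto\mu_\theta(x)$ is $R$-Lipschitz for every $x$. **JAWA-R** is the interval (3) with parameters $\tilde\theta_i$ and paddings $2R\varepsilon_i$.

**Theorem 2.** *Let $K\ge0$.*

*(a) For every $F$ as in Theorem 1, $\|\tilde\theta-\arg\min F\|\le\varepsilon$.*

*(b) Suppose $\Omega$ and every $\ell(\cdot;z)$ are $r$-admissible. Then, on every data set,*
$$\widehat C^{\mathrm{JAW}}\subseteq\widehat C^{\mathrm{JAWA\text{-}R}}\subseteq\widehat C^{\mathrm{JAW}}+4R\max_i\varepsilon_i\cdot[-1,1].$$
*In particular, JAWA-R satisfies (1) for every $n$, $d$ and $K$.*

**Proof sketch.** By Theorem 1, the path (6) is holomorphic on a strip and has bounded imaginary part there. We map the unit disc onto the strip. The error of (7) then becomes an integral of the imaginary part against a kernel whose $L^1$ norm can be computed exactly.

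**Remark 1.** At $K=0$, the radius is the usual stability bound $\|g\|/\lambda$. At $K=1$, the estimate is a damped Newton step. For log-cosh loss, $\varepsilon_i\le0.01$ is guaranteed at $K=3,6,19$ when $\lambda=2,1,\frac12$ respectively.

**Remark 2.** For losses of a scalar linear predictor, JAWA-R can be computed from the same influence functions as JAWA. Write $\nabla\ell(\theta;Z_i)=\psi(\langle X_i,\theta\rangle)X_i$ and suppose $g\ne0$. Stationarity gives $\theta_i(t)=\Theta(s(t))$, where
$$s(t)=1-t\,\frac{\psi(\langle X_i,\theta_i(t)\rangle)}{\psi(\langle X_i,\hat\theta\rangle)}.$$
We have $s(1)=0$, and $s'(1)\ne0$ because $\theta_i'(1)\ne0$. Reverting this scalar series recovers the first $K$ derivatives of $\Theta$ from those of $\theta_i$.

**Remark 3.** Part (a) also gives coverage $1-\alpha$. For a candidate label $y$, apply it to the objective with $(X_{n+1},y)$ added. Let $S_1,\dots,S_{n+1}$ be the absolute residuals of the resulting $\tilde\theta$. Keep $y$ when $\sum_jp_j\mathbf 1\{S_j\ge S_{n+1}-2R\varepsilon\}>\alpha$. This set contains the weighted full conformal set, whose coverage is at least $1-\alpha$ (Tibshirani et al., 2019, Corollary 1).

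### 3.3 No influence-function audit has a better rate

Fix $\lambda$. Consider log-cosh regression with $\mu_\theta(x)=\langle x,\theta\rangle$, $\|x\|\le1$, any dimension, any $(\pi/2)$-admissible $\Omega$, and no shift.

An *order-$K$ audit* is a possibly randomized rule that returns a prediction set. It may use the training data, $X_{n+1}$, $\hat\theta$, and all partial derivatives of $\hat\theta(\omega)$ at $(1,\dots,1)$ of order at most $K$, including mixed ones. It knows the loss and $\lambda$. It is not given $\Omega$, since it could then retrain. By Remark 2, JAWA-R is an order-$K$ audit.

The *excess* of an audit is the least $e$ such that, for every distribution and every $\Omega$, its set lies almost surely within distance $e$ of the JAW interval. Let $e_K$ be the infimum of the excess over order-$K$ audits that always satisfy (1).

**Theorem 3.** *Let $n\ge1/\alpha$, $K\ge1$ and $0<\delta\le\min\{1,1/(2\lambda)\}$. Then*
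$$\frac\delta2\tanh^K\Big(\frac{1/\lambda-\delta}{2}\Big)\ \le\ e_K\ \le\ 8\operatorname{artanh}\Big(\tanh^{K+1}\frac1{2\lambda}\Big).$$
*An audit with excess below the left side has worst-case coverage zero. Consequently*
$$\lim_{K\to\infty}e_K^{1/K}=\tanh\frac1{2\lambda}.$$
*For $\lambda\le1/2$ and $\varepsilon\le1/4$, the least $K\ge1$ with $e_K\le\varepsilon$ is within absolute constant factors of $e^{1/\lambda}\log(1/\varepsilon)$.*

**Proof sketch.** We construct two penalties whose influence functions agree through order $K$ but whose leave-one-out residuals differ. Random offsets prevent the auditor from learning which penalty was used.

### 3.4 When does JAWA itself converge?

Define $\lambda_*=1/\kappa_*$, where
$$\kappa_*=\begin{cases}\displaystyle\max_{3\pi/8\le y\le\pi/2}y\,|\sin4y|\approx1.204&\text{(log-cosh)},\\[3mm]\displaystyle\max_{3\pi/4\le y\le\pi}\frac{y\sin y}{2\cos^3(y/3)}\approx2.474&\text{(logistic)}.\end{cases}$$

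**Theorem 4.** *Consider either loss, with $\|X_j\|\le1$, $\mu_\theta(x)=\langle x,\theta\rangle$, and $\Omega$ admissible with the same $r$ as the loss.*

*(a) If $\lambda>\lambda_*$, there are $C$ and $q>1$, depending only on $\lambda$ and the loss, such that for every $n$, $d$, $K$ and data set,*
$$\max_i\|\hat\theta_{-i}^{\,\mathrm{IF}\text{-}K}-\hat\theta_{-i}\|\le Cq^{-K}.$$
*Hence JAWA-$K$ with padding $2Cq^{-K}$ satisfies (1).*

*(b) If $\lambda<\lambda_*$, the series (4) diverges for some data set and some linear $\Omega$. For log-cosh loss one may take $\Omega=0$. In that case, for every $n\ge1/\alpha$, there are i.i.d. distributions under which, with probability arbitrarily close to one, JAW is bounded while the length of JAWA-$K$ is unbounded in $K$.*

The proof shows that a single isolated point already attains the threshold. Adding other points or dimensions cannot make it worse.

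### 3.5 The same threshold for Gaussian designs

Let $X_j\sim N(0,I_d/d)$ and $Y_j=\langle\beta,X_j\rangle+\xi_j$, with $\|\beta\|^2=O(d)$. The noise is independent of the features and has a fixed, positive, continuous density. Use log-cosh loss with $\Omega=0$ and fixed $\lambda>0$, and let $n/d\to\gamma\in(0,\infty)$. Put
$$H=\nabla^2L_{-1}(\hat\theta_{-1}),\qquad\tau_n=\operatorname{tr}(H^{-1})/d.$$
This is the usual leave-one-out quantity in high-dimensional M-estimation (El Karoui, 2018). It takes the place of $1/\lambda$.

**Theorem 5.** *Let $f_n$ be the expected fraction of training points for which (4) diverges, and let $c_0>0$.*

*(a) If $\mathbb P\{\tau_n\le\kappa_*-c_0\}\to1$, then $f_n\to0$.*

*(b) If $\mathbb P\{\tau_n\ge\kappa_*+c_0\}\to1$, then $\liminf f_n>0$.*

*Case (b) occurs whenever $\gamma<1+\lambda_*\approx1.83$ and $\lambda$ is sufficiently small.*

## 4 Conclusion

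For admissible convex learners, derivatives at the fitted model suffice for finite-sample coverage under covariate shift. The order needed to approach JAW is independent of the sample size and dimension, and logarithmic in the desired accuracy. The derivatives must in general be resummed, because their Taylor series diverges even in standard random designs.

These results have limitations. They do not cover nonconvex training, including the neural networks in the experiments of Prinster et al. (2022), or nonsmooth losses. JAWA-R inherits JAW's need for the likelihood ratio. Finally, Theorem 3 shows that weak regularization makes every influence-function audit exponentially expensive in the worst case. An auditor who can run a convex solver should then do so.

## Appendix A: Proofs for theoretical results

### A.1 Proof of Proposition 1

Write $\theta=u+iy$ with $\|y\|\le a<\pi/D$, and let $Z(\theta)=\int e^{\langle\theta,v\rangle}d\nu(v)$. Here and below, $\langle\cdot,\cdot\rangle$ is extended bilinearly.

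The phases $\langle y,v\rangle$ lie in an interval of length at most $aD<\pi$. Hence $|Z(\theta)|\ge\cos(aD/2)Z(u)$, and $G=\nabla Z/Z$ is holomorphic and bounded on $\mathcal T_a$. Multiplying by $\overline Z$ and symmetrizing gives
$$\langle\operatorname{Im}G,y\rangle=\frac1{2|Z|^2}\iint\langle y,v-v'\rangle\sin\langle y,v-v'\rangle\,e^{\langle u,v+v'\rangle}\,d\nu(v)\,d\nu(v').$$
This is nonnegative because $|\langle y,v-v'\rangle|<\pi$. ∎

### A.2 Proof of Theorem 1

We use the following standard fact (Lloyd, 1978, Chapter 9). Suppose a map into $\mathbb C^d$ is holomorphic near the closure of a bounded domain in $\mathbb C^d$ and has no zero on the boundary. Then it has finitely many zeros in the domain. Each contributes at least one to the Brouwer degree, and contributes exactly one only if the Jacobian there is invertible.

**Lemma A.** *Let $U\subseteq\mathbb C^m$ be open and let $\Phi(\theta,t)$ be holomorphic near $\overline{\mathcal T_a}\times U$. Suppose that, for each $t\in U$, the map $\Phi(\cdot,t)$ is bounded on $\overline{\mathcal T_a}$ and*
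$$\lambda a^2+\langle\operatorname{Im}\Phi(\theta,t),\operatorname{Im}\theta\rangle>0\quad\text{whenever }\|\operatorname{Im}\theta\|=a.$$
*Then $\lambda\theta+\Phi(\theta,t)=0$ has exactly one solution in $\mathcal T_a$. It is nondegenerate and holomorphic in $t$.*

*Proof.* Fix $t$ and choose $M>\sup\|\Phi(\cdot,t)\|/\lambda$. Let $B=\{\|\operatorname{Re}\theta\|<M,\ \|\operatorname{Im}\theta\|<a\}$. Every solution in $\mathcal T_a$ lies in $B$.

For $0\le\nu\le1$, the map $\lambda\theta+\nu\Phi$ has no zero on $\partial B$. Where $\|\operatorname{Re}\theta\|=M$, this follows by comparing norms. Where $\|\operatorname{Im}\theta\|=a$, it follows by pairing the imaginary part with $\operatorname{Im}\theta$.

The degree at $\nu=1$ therefore equals the degree at $\nu=0$, which is one. So there is a single zero, and it is nondegenerate. The implicit function theorem and uniqueness give holomorphic dependence on $t$. ∎

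Now write $\nabla F=\lambda\theta+G$. By (5), any solution of $\nabla F(\theta)=b$ in $\mathcal T_r$ satisfies
$$\lambda\|\operatorname{Im}\theta\|^2\le\langle\operatorname{Im}b,\operatorname{Im}\theta\rangle.$$
This gives the stated bound. For each $a<r$, Lemma A applies with $\Phi=G-b$ and $b\in\mathcal T_{\lambda a}$. Letting $a\uparrow r$ proves the theorem. ∎

### A.3 Proof of Theorem 2

*Step 1: Passing to the disc.* On the unit disc, $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$. Thus $s=\operatorname{artanh}z/\operatorname{artanh}\rho$ satisfies $|\operatorname{Im}s|\,\|g\|<\lambda r$.

Fix a real unit vector $v$. By Theorem 1, $f(z)=\langle v,\Theta(s)\rangle$ is holomorphic on the disc, with $|\operatorname{Im}f|<r$. It is real for real $z$, because strong convexity provides a real solution of (6). Its coefficients $f_k=\langle v,c_k\rangle$ are therefore real. For $0<\vartheta<1$ and $k\ge1$,
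$$f_k\vartheta^k=\frac1\pi\int_{-\pi}^{\pi}\operatorname{Im}f(\vartheta e^{i\phi})\sin k\phi\,d\phi. \tag{8}$$
In particular $|f_k|\le4r/\pi$.

*Step 2: The error kernel.* Put $N=K+1$ and
$$E(\phi)=\frac{\rho^N}{1-\rho^{2N}}\,\sin(N\phi)\sum_{m\in\mathbb Z}\rho^{|m|}e^{im\phi}.$$
The last factor is the Poisson kernel, which is positive. The coefficient of $\sin k\phi$ in $E$ is
$$E_k=\frac{\rho^N(\rho^{|k-N|}-\rho^{k+N})}{1-\rho^{2N}}.$$
For $k\ge N$ this equals $\rho^k$. For $k<N$ it equals $\rho^k$ minus the coefficient of $c_k$ in (7). Since $\Theta(1)=\hat\theta+\sum_kc_k\rho^k$, we obtain
$$\langle v,\Theta(1)-\tilde\theta\rangle=\sum_{k\ge1}f_kE_k.$$
Applying (8) and letting $\vartheta\uparrow1$ bounds this sum in absolute value by $\frac r\pi\int|E|$.

The sign of $E$ is $\operatorname{sign}(\sin N\phi)=\frac4\pi\sum_{m\text{ odd}}\sin(mN\phi)/m$, where $m$ runs over positive odd integers. Hence
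$$\frac1\pi\int_{-\pi}^\pi|E|=\frac4\pi\sum_{m\text{ odd}}\frac{\rho^{mN}}m=\frac4\pi\operatorname{artanh}(\rho^N).$$
Taking the supremum over $v$ proves (a).

*Step 3: Comparison with JAW.* Replacing $\hat\theta_{-i}$ by $\tilde\theta_i$ changes the prediction at $X_{n+1}$ by at most $R\varepsilon_i$, and the residual at $Z_i$ by at most $R\varepsilon_i$. After padding, each $V_i^\pm$ has moved outward by an amount in $[0,4R\varepsilon_i]$. Monotonicity and translation equivariance of quantiles give both inclusions.

*Step 4: Coverage.* For completeness we recall why JAW satisfies (1). Among the $n+1$ points, say that $i$ *beats* $j\ne i$ if $i$ has the strictly larger absolute residual under the fit that omits both. Call $i$ *strange* if the points it beats have total $p$-weight at least $1-\alpha$.

Let $W$ be the total weight of the strange points. No two points beat each other, so
$$\frac{W^2}2\le\sum_{i\text{ strange}}p_i\sum_jp_j\mathbf 1\{i\text{ does not beat }j\}\le\alpha W.$$
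Thus $W\le2\alpha$. Given the unordered $n+1$ points, each is the test point with probability equal to its normalized weight. If JAW misses $Y_{n+1}$, the test point is strange. The miss probability is therefore at most $2\alpha$. ∎

### A.4 Proof of Theorem 3

The upper bound is Theorem 2 with $R=1$, $r=\pi/2$ and $\|g\|\le1$. For the lower bound put $\kappa=1/\lambda$.

*Step 1: Two functions that agree through order $K$.* Let
$$P(z)=\frac{1+z^K}{1-z^K},\qquad h_\pm(z)=\frac{z}{1-z^2}P(z)^{\pm1}.$$
Then $h_+-h_-=O(z^{K+1})$.

Both $P$ and $1/P$ have real coefficients and positive real part on the disc. By the Herglotz representation, each has the form $\int\frac{1-z^2}{1-2z\cos\phi+z^2}d\nu(\phi)$ for a probability measure $\nu$. So each $h_\pm$ is a mixture of the functions $(z+z^{-1}-2\cos\phi)^{-1}$. It follows that $\operatorname{Im}h_\pm(z)\operatorname{Im}z\ge0$.

For $0<\vartheta<1$, define $G_\pm(u)=h_\pm(\vartheta\tanh(u/2))$. These functions are bounded and holomorphic on $|\operatorname{Im}u|<\pi/2$ and satisfy (5). They vanish at zero and agree there through order $K$.

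*Step 2: Their roots are separated.* For $c>0$ and $0<b<1$, let $u_\pm>0$ solve
$$u+cG_\pm(u)=b\kappa. \tag{9}$$
The left side has slope at least one, so the roots converge to those for $\vartheta=b=1$ as $\vartheta,b\uparrow1$. We compute in this limit.

Choose $c$ so that $u_+=\kappa-\delta$. Put $\Delta=u_--u_+\in(0,\delta)$ and $z_\pm=\tanh(u_\pm/2)$. Since $z/(1-z^2)=\frac12\sinh u$, dividing the two equations gives
$$P(z_+)P(z_-)=\frac{\delta}{\delta-\Delta}\cdot\frac{\sinh u_-}{\sinh u_+}.$$
The logarithm of the left side is at least $4z_+^K$. If $\Delta\le\delta/2$, the logarithm of the right side is at most
$$\frac{2\Delta}\delta+\Delta\coth u_+\le\frac{4\Delta}\delta.$$
Here we used $\coth u_+\le1+1/u_+$ and $\delta\le\min\{1,u_+\}$. Whether or not $\Delta\le\delta/2$, we get $\Delta\ge\frac\delta2z_+^K$.

Suppose an audit has excess $e<\frac\delta2z_+^K$. Fix $\vartheta,b<1$ so close to one that the roots of (9) still satisfy $\Delta=u_--u_+>e$.

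*Step 3: Two learning problems.* Put $y_0=\operatorname{artanh}b$ and fix $m\in\mathbb R^d$. Let $X$ be uniform on the coordinate vectors, with $Y=m_j-y_0$ at the $j$th one. Define the admissible penalties
$$\Omega_\pm(\theta)=\sum_{j=1}^d\Big[-(\lambda m_j+b)\theta_j+\lambda c\int_0^{\theta_j-m_j}G_\pm(u)\,du\Big].$$
Let $\mathcal D$ be the event that $X_1,\dots,X_{n+1}$ are distinct. Its complement has probability at most $(n+1)^2/d$.

On $\mathcal D$, consider a coordinate containing a training point of weight $t$. The variable $u=\theta_j-m_j$ solves
$$t\tanh(u+y_0)+\lambda(u+cG_\pm(u))-b=0.$$
At $t=1$ the root is zero, and its first $K$ derivatives in $t$ are the same for both signs. Every other coordinate has $\hat\theta_j=m_j+u_\pm$ and does not depend on the weights.

Write $\hat y=\langle X_{n+1},\hat\theta\rangle$. On $\mathcal D$, in problem $\pm$, JAW is the interval with center $\hat y$ and radius $y_0+u_\pm$. The test label is $\hat y-y_0-u_\pm$.

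*Step 4: The audit cannot distinguish them.* Draw $m$ uniformly from $[0,M]^d$. Given features in $\mathcal D$, the audit's inputs in the two problems differ only by a shift of $\Delta$ in the coordinates without a training point. Their laws are within total variation distance $d\Delta/M$.

In problem $+$, the point $\hat y-y_0-u_-$ is at distance $\Delta>e$ from JAW, so the audit omits it on $\mathcal D$. In problem $-$, that point is the test label. The coverage in problem $-$, averaged over $m$, is therefore at most
$$\frac{(n+1)^2}{d}+\frac{d\Delta}{M}.$$
Some fixed $m$ has coverage no larger. Letting $M\to\infty$ and then $d\to\infty$ shows that the worst-case coverage is zero.

*Step 5: Consequences.* The limit of $e_K^{1/K}$ follows by letting $K\to\infty$ and then $\delta\to0$. For the order estimate, take $\delta=1$ and use $\log\coth(x/2)=2\operatorname{artanh}(e^{-x})$, which lies between $2e^{-x}$ and $3e^{-x}$ for $x\ge1$. ∎

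### A.5 Proof of Theorem 4

For both losses, $\nabla\ell(\theta;Z_i)=\psi(\langle x,\theta\rangle+c)x$ for some $\|x\|\le1$ and real $c$. Here $\psi=\tanh$ or $\psi(u)=1/(1+e^{-u})$. Define
$$m(u)=|\psi(u)|-|\operatorname{Im}\psi(u)|,\qquad M(y)=\sup_{\operatorname{Im}u=y}m(u)\quad(0\le y<r).$$

*Step 1: Computing $M$.* For $\psi=\tanh$ and $\operatorname{Im}u=y>0$, the quantity $V=\operatorname{Im}\psi(u)$ ranges over $(0,\tan y]$. Moreover $|\psi(u)|^2=1+2\chi V$, where $\chi=-\cot2y$. So $m=\sqrt{1+2\chi V}-V$.

If $y\le3\pi/8$, then $\chi\le1$ and $M(y)=1$. Otherwise the maximum is attained at $V=(\chi^2-1)/(2\chi)$, and
$$M(y)=\tfrac12(\chi+\chi^{-1})=1/|\sin4y|.$$

For the logistic function, $\phi=\arg\psi(u)$ ranges over $(0,y)$, and
$$m=\frac{\sin(y-\phi)(1-\sin\phi)}{\sin y}.$$
Replacing an angle $\phi>\pi/2$ by $\pi-\phi$ increases this expression. On $0<\phi<\min\{y,\pi/2\}$, its logarithm is concave, with derivative $-\cot y-1$ at zero.

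Thus $M(y)=1$ for $y\le3\pi/4$. Otherwise the maximum is attained at $\phi=2y/3-\pi/2$, and
$$M(y)=2\cos^3(y/3)/\sin y.$$

In both cases $M$ is nondecreasing and $\kappa_*=\max_y y/M(y)$. The ratio has positive derivative where the second formula begins and tends to zero as $y\uparrow r$. So the maximum is attained at a point $y_*$ interior to that range.

*Step 2: Convergence.* Let $B_0=\sup_{|\operatorname{Im}u|\le y_*}|\psi(u)|$. The weight path solves $\lambda\theta+\Phi(\theta,t)=0$, where
$$\Phi=G(\theta)+t\,\psi(\langle x,\theta\rangle+c)x$$
and $G$ satisfies (5). Suppose $\|\operatorname{Im}\theta\|=y_*$ and $|t-1|<q$, with $q\ge1$. The number $y=\langle x,\operatorname{Im}\theta\rangle$ satisfies $|y|\le y_*$ and has the same sign as $\operatorname{Im}\psi$. Therefore
$$\langle\operatorname{Im}\Phi,\operatorname{Im}\theta\rangle\ge|y|\big(|\operatorname{Im}\psi|-q|\psi|\big)\ge-y_*\big(M(y_*)+(q-1)B_0\big). \tag{10}$$

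If $\lambda>\lambda_*=M(y_*)/y_*$, choose $q>1$ with $M(y_*)+(q-1)B_0<\lambda y_*$. By Lemma A, $\theta_i(t)$ extends holomorphically to $|t-1|<q$, with imaginary part of norm less than $y_*$.

As in (8), its $k$th Taylor coefficient has norm at most $(4y_*/\pi)q^{-k}$. Summing the tail at $t=0$ proves the bound in (a). Coverage follows from Steps 3 and 4 of Appendix A.3.

*Step 3: A critical point.* Choose $u_*$ with $\operatorname{Im}u_*=y_*$ and $m(u_*)=M(y_*)$. Put
$$\eta_*=\kappa_*\Big(1-i\,\frac{\overline{\psi(u_*)}}{|\psi(u_*)|}\Big),\qquad h(u)=u+\eta_*\psi(u).$$
For $u$ near $u_*$, with $y=\operatorname{Im}u$,
$$\operatorname{Im}h(u)\ge y-\kappa_*m(u)\ge y-\kappa_*M(y),$$
and both inequalities are equalities at $u_*$. The last expression and its derivative vanish at $y_*$. Hence $\operatorname{Im}h$ and its gradient vanish at $u_*$.

It follows that $u_0=h(u_*)$ is real and $h'(u_*)=0$. In particular $\eta_*\ne0$. The nonconstant function $\eta(u)=(u_0-u)/\psi(u)$ thus has a critical point at $u_*$, with value $\eta_*$.

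*Step 4: The singularity lies on the fitted branch.* Write $\mathbb D_\kappa=\{\eta:|\eta-\kappa|<\kappa\}$, so that $\eta_*\in\partial\mathbb D_{\kappa_*}$. For $\eta\in\mathbb D_{\kappa_*}$, consider
$$u+\eta\psi(u)=u_0. \tag{11}$$
On the lines $\operatorname{Im}u=\pm y_*$ we have $\psi\ne0$, so (10) is strict with $q=1$ and $t=\eta/\kappa_*$. Lemma A gives a unique root $U(\eta)$ in $|\operatorname{Im}u|<y_*$, which is simple and holomorphic in $\eta$.

Near $u_*$ we have $\eta(u)-\eta_*\sim A(u-u_*)^p$, with $A\ne0$ and $p\ge2$. The directions pointing from $u_*$ into the strip are mapped onto all directions, with at most one exception. So along some ray into the strip, $\eta(u)\in\mathbb D_{\kappa_*}$ for all $u$ close enough to $u_*$.

On this ray $U(\eta(u))=u$ by uniqueness. Hence $|U'(\eta(u))|=1/|\eta'(u)|\to\infty$ as $u\to u_*$, and $U$ has no holomorphic extension across $\eta_*$.

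*Step 5: Divergence.* Let $\kappa=1/\lambda>\kappa_*$. Take $n=d=1$ and $X_1=1$. For log-cosh loss, take $Y_1=-u_0$ and $\Omega=0$, and put $u=\theta-Y_1$. For logistic loss, take $Y_1=-1$ and $\Omega=-\lambda u_0\theta$, and put $u=\theta$. In both cases the weight path solves (11) with $\eta=\kappa t$.

Suppose its Taylor series at $t=1$ had radius at least one. The sum would be holomorphic on $\mathbb D_\kappa$. It would agree with the real-analytic path on the real diameter, and hence with $U$ on $\mathbb D_{\kappa_*}$. But $\eta_*\in\mathbb D_\kappa$, which contradicts Step 4. The radius is therefore less than one, and the partial sums $u^{(K)}$ at $t=0$ are unbounded.

Finally, for log-cosh loss let $X$ be uniform on the coordinate vectors and let $Y=-u_0$. With probability at least $1-(n+1)^2/d$, all features are distinct. On that event JAW is $[-|u_0|,|u_0|]$, while JAWA-$K$ is $[-|u^{(K)}|,|u^{(K)}|]$. ∎

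### A.6 Proof of Theorem 5

*Step 1: A complex leave-one-out expansion.* We extend the usual expansion (El Karoui, 2018) to complex perturbations. Put $x=X_1$ and $v=H^{-1}x$, and let $A$ have rows $X_2,\dots,X_n$.

The vector $x$ is independent of $(A,H)$, and $H\succeq\lambda I$. Standard Gaussian bounds give, with probability tending to one,
$$\|A\|+\|x\|+\|Av\|\le C,\qquad\|Av\|_\infty\le C\sqrt{\log n/n}.$$
Also $\langle x,v\rangle=\tau_n+o_P(1)$, since its conditional variance is at most $2/(\lambda^2d)$.

Fix $B<\infty$. For complex $|b|<B$, we seek a solution of $\nabla L_{-1}(\theta)=-bx$ of the form $\theta=\hat\theta_{-1}-bv+e$. The equation becomes
$$e=-H^{-1}A^{\mathsf T}\mathcal N\big(A(e-bv)\big).$$
Each coordinate of $\mathcal N$ is a first-order Taylor remainder of $\tanh$ about a real point. So $|\mathcal N_j(z)|\le C|z|^2$ and $|\mathcal N_j'(z)|\le C|z|$ for $|z|\le1$.

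On the ball $\|e\|\le n^{-1/4}$, the right side has norm at most
$$C\big(\|Ae\|^2+B^2\|Av\|_\infty\|Av\|\big)=o(n^{-1/4}),$$
and its Lipschitz constant is $o(1)$. Iteration from zero therefore converges uniformly to a holomorphic solution $e(b)$, which is real for real $b$.

Writing $u_1=\langle x,\hat\theta_{-1}\rangle-Y_1$, we obtain
$$\langle x,\theta\rangle-Y_1=u_1-\tau_nb+E_n(b),\qquad\sup_{|b|<B}|E_n(b)|=o_P(1).$$
For $t\ge0$, any real root of
$$u+\tau_nt\tanh u-u_1-E_n(t\tanh u)=0 \tag{12}$$
with $|t\tanh u|<B$ gives the minimizer $\theta_1(t)$, by setting $b=t\tanh u$. In each step below, we take $B$ larger than $|t\tanh u|$ on the sets considered.

*Step 2: Below the threshold.* Suppose $\tau_n\le\kappa_*-c_0$. By the estimate in (10), there are $q>1$ and $c>0$, depending only on $c_0$, such that
$$|\operatorname{Im}(u+\tau_nt\tanh u)|\ge c\qquad\text{for }|\operatorname{Im}u|=y_*,\ |t-1|<q.$$
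Without $E_n$, equation (12) has exactly one root in the strip, by Lemma A.

Choose a constant $M_0$ so large that the unperturbed left side has modulus at least one in the strip wherever $|\operatorname{Re}u-u_1|\ge M_0$. Apply Rouché's theorem on the remaining rectangle. With probability tending to one, (12) has exactly one root there for every $|t-1|<q$.

This root is holomorphic in $t$, and is real for real $t$ by conjugation symmetry. Thus $\theta_1(t)$ extends holomorphically to $|t-1|<q$, and (4) converges. By exchangeability, $f_n\to0$.

*Step 3: Above the threshold.* Suppose $\tau_n\ge\kappa_*+c_0$. Choose a path $\Gamma$ in the $\eta$-plane as follows. Start at $\kappa_*$, and move inside $\mathbb D_{\kappa_*}$ to $\eta(u)$, for a point $u$ close to $u_*$ on the ray from Appendix A.5. Then go once around the circle centered at $\eta_*$. If $u$ is close enough to $u_*$, then $\Gamma\subset\mathbb D_{\kappa_*+c_0}\subseteq\mathbb D_{\tau_n}$.

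The root $U$ of (11) continues along $\Gamma$ as a simple root, within a compact set free of poles. Since $\eta(\cdot)$ has local degree $p\ge2$ at $u_*$, the root has different values before and after the circle.

Cover $\Gamma$ by finitely many small discs and apply Rouché's theorem near the corresponding roots. This gives a constant $c>0$ with the following property. Whenever $|u_1-u_0|+\sup|E_n|<c$, a root of (12), with $t=\eta/\tau_n$, also continues along $\Gamma$ and changes value around the circle. Its starting value is real by symmetry, so it is the residual of the fitted path.

If (4) converged, that residual would extend to a single-valued holomorphic function on $\mathbb D_{\tau_n}$. This contradicts the change of value.

It remains to bound the probability that $u_1$ is close to $u_0$. We have $u_1=\langle x,\hat\theta_{-1}-\beta\rangle-\xi_1$. The first term is tight, because $\|\hat\theta_{-1}\|\le\|A\|\sqrt n/\lambda$. The noise $\xi_1$ is independent of it and has a positive continuous density. Hence $\liminf\mathbb P\{|u_1-u_0|<c/2\}>0$, which proves (b).

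*Step 4: An explicit range.* Since $\tanh'\le1$ on the real line,
$$\tau_n\ge\frac1d\operatorname{tr}(A^{\mathsf T}A+\lambda I)^{-1}.$$
By the Marchenko–Pastur law, the right side converges in probability to a constant. As $\lambda\downarrow0$, this constant increases to $1/(\gamma-1)$ if $\gamma>1$, and to infinity otherwise. It therefore exceeds $\kappa_*$ for small $\lambda$ whenever $\gamma<1+\lambda_*$. ∎
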